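\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TLE}{\operatorname{TLE}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\WOA}{\mathrm{WOA}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MB}{\mathcal M_B}
\newcommand{\MBW}{\mathcal M_B^{+}}

\title{The Targeted-Loss Exposure Frontier under a Payment Cap:\\
One Shill versus Several}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted-loss exposure is a bidder's expected payment when an unanticipated shill outbids her. Its frontier is known for payment-ordered rank-local auctions, where shills collect at most $\pi^2/6$ times the highest possible value. This paper lets a loser's fee depend on the reports below hers and caps every payment at $B$. Auctions are symmetric and efficient, private values are independent draws from a fixed distribution on $[0,1]$, payments are nonnegative, and higher bidders pay weakly more. For one shill, the frontier is determined exactly for every bidder count $n$ and every feasible cap. One explicit format attains it at all shill reports. As $B$ grows, the largest total that one shill collects is asymptotic to $\min\{n-1,\log B/\log\log B\}$ times the expected highest rival value. For any fixed number $s\ge2$ of shills and $n>s$, the largest total has order $B^{1-1/s}$, and its leading constant is identified. Both asymptotic laws are uniform in $n$ and persist if the ordering only compares the winner with the losers. A second shill therefore turns a sublogarithmic dependence on the cap into a square-root dependence.
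\end{abstract}

\section{Introduction}

A participant in a pay-to-bid auction can spend more than the prize is worth and still lose \citep{Augenblick2016,Hinnosaar2016}. \citet{Odahara2026} measures the resulting vulnerability by targeted-loss exposure, the amount a bidder expects to pay when one rival is replaced by an unbeatable shill. He proves that the silent war of attrition is the most exposed payment-ordered format among rank-local rules, in which a loser's fee depends on her own report alone. With values in $[0,1]$, his formula implies that all genuine bidders together pay at most $\pi^2/6$, whatever the numbers of bidders and shills. He leaves the frontier of broader classes open. How much of this protection is due to payment ordering, and how much to rank locality?

This note answers that question for sunk fees. A fee is sunk if it does not depend on how far above the payer the higher reports lie. It may depend on the lower reports, as it would if the cost of staying in varied with the number of bidders still active. We also cap each payment at $B$, which can be read as a deposit or a credit limit. The cap matters because an ordered format can attach very large fees to events that are rare in honest play and much less rare under intervention.

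With one shill, and with higher bidders paying weakly more, we find the frontier exactly (Theorem~\ref{thm:frontier}). The extremal format always collects the next increment of interim payment in the most crowded state in which bidders still have money. Its exposure is the average interim payment of $n-1$ threshold types, which solve a triangular system. Let $\bar p$ be the expected highest value among $n-1$ bidders. For a fixed value distribution and $B\to\infty$, the largest expected total paid by the genuine bidders is asymptotic to
\[
\bar p\,\min\Bigl\{n-1,\frac{\log B}{\log\log B}\Bigr\}\quad\text{with one shill},
\qquad
(n-s)\Biggl(\frac{\bar p}{\binom{n-1}{s}}\Biggr)^{1/s}B^{1-1/s}\quad\text{with $s\ge2$ shills}.
\]
Here $s$ is fixed and the estimates are uniform in $n>s$ (Theorems~\ref{thm:one} and~\ref{thm:several}). Thus no constant bound survives outside the rank-local class, and a test with one shill can greatly understate what two shills collect.

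The closest work is \citet{Odahara2026}, from which we take the model, the criterion, and the idea of combining ordering and revenue equivalence into a linear constraint on loser fees. Our extremal format is assembled from capped versions of the $k$th-price all-pay auctions that \citet{GoereeEtAl2005} study for fund-raising. Its barrier structure parallels optimal stopping with a prescribed distribution of the stopping time \citep{BeiglboeckEtAl2018} and the inverse first-passage problem \citep{EkstromJanson2016}. Those papers concern Brownian motion. Here the process counts active rivals and the constraint is an inequality, and we give a direct proof. \citet{LaffontRobert1996} and \citet{CheGale1998} study the effect of budgets and caps on honest revenue, while \citet{AkbarpourLi2020} and \citet{KomoEtAl2025} ask which auctions leave the seller no gain from manipulation.

\section{Sunk fees and the rank constraints}

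There are $n\ge2$ risk-neutral bidders. Their private values are independent copies of $V\sim F$, where $F$ has a continuous positive density $f$ on $[0,1]$. Put
\[
m=n-1,\qquad w=1-F,\qquad G=F^m,\qquad p(v)=\int_0^v t\dd G(t),\qquad \bar p=p(1).
\]
We will use the elementary bounds
\begin{equation}
\E[V]\le\bar p\le1,\qquad p(v)\le G(v)\le e^{-mw(v)},\qquad \bar p-p(v)\le1-G(v)\le mw(v).
\label{eq:elementary}
\end{equation}

Reports are labeled by equilibrium types. A \emph{format} awards the object to the highest report and has a symmetric measurable payment rule $b_i:[0,1)^n\to[0,\infty)$ with
\begin{equation}
\E[b_i(v,V_{-i})]=p(v)\qquad\text{for all }v\in[0,1).
\label{eq:re}
\end{equation}
For randomized transfers, $b_i$ is the expectation given the reports. Equation~\eqref{eq:re} is necessary for a truthful equilibrium in which type zero earns zero \citep{Myerson1981,RileySamuelson1981}. It is also sufficient, since the payoff $G(u)v-p(u)$ from reporting $u$ has derivative $G'(u)(v-u)$.

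A format is \emph{sunk} if $b_i$ is unchanged when a report strictly above bidder $i$'s is replaced by another such report. It is \emph{ordered} if, at every profile of distinct reports, a higher report pays weakly more. It is \emph{winner-ordered} if, at those profiles, the winner pays at least as much as each loser. Let $\MB$ be the class of sunk, ordered formats with $b_i\le B$. Let $\MBW\supseteq\MB$ be the corresponding winner-ordered class. We assume $B\ge\bar p$, since otherwise Equation~\eqref{eq:re} cannot hold.

For $1\le s\le m$, fix the reports of $s$ rivals of bidder $i$ at $r<1$ and let everyone else report truthfully. Let $L_{n,s}(M;r)$ be the expectation of $b_i\mathbf 1\{V_i<r\}$ in this experiment, and set
\[
\TLE_{n,s}(M)=\limsup_{r\uparrow1}L_{n,s}(M;r).
\]
The case $s=1$ is Odahara's exposure. By symmetry, the total for the genuine bidders is $(n-s)\TLE_{n,s}(M)$.

In Odahara's rank-local class, a loser pays a nondecreasing function of her own report and the winner pays at least as much as the runner-up. These formats are sunk and ordered, and their exposure does not depend on $s$. Theorem~3.2 and Corollary~3.3 of \citet{Odahara2026} state that their maximal exposure, with no cap, is
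\[
\TLE_{n,1}(\WOA)=m\int_0^1F^{-1}(u)\frac{u^{m-1}(1-u)}{1-u^m}\dd u.
\]
Substituting $z=u^m$ and using $m(1-z^{1/m})\le-\log z$ gives the benchmark
\begin{equation}
(n-s)\TLE_{n,s}(M)\le\int_0^1\frac{-\log z}{1-z}\dd z=\frac{\pi^2}{6}
\qquad\text{for every $M$ in that class.}
\label{eq:benchmark}
\end{equation}

Now consider any sunk format. Let $N_v$ be the number of bidder $i$'s rivals above $v$, so that $N_v\sim\Bin(m,w(v))$ in honest play. For $v\in(0,1)$ and $0\le k\le m$, define
\[
\ell_k(v)=\E[b_i(v,V_{-i})\mid N_v=k],\qquad
q_k=\binom mk w^kF^{m-k}\ell_k,\qquad
y_k=\sum_{j=k}^m q_j,
\]
and put $y_{m+1}=0$. With $s$ shills above $v$, the number of rivals above $v$ is $s+\Bin(m-s,w(v))$. Given that number, the lower reports have the same law as in honest play, and the positions of the higher reports are irrelevant. Type $v<r$ therefore expects to pay $X_s(v)$, where
\begin{equation}
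X_s=\sum_{k=s}^m\binom{m-s}{k-s}w^{k-s}F^{m-k}\ell_k
=\sum_{k=s}^m\frac{\binom ks}{\binom ms w^s}\,q_k.
\label{eq:X}
\end{equation}
Hence $L_{n,s}(M;r)=\int_0^rX_s\dd F$ and $\TLE_{n,s}(M)=\int_0^1X_s\dd F$. In particular, two sunk formats that agree almost surely in honest play have the same exposure. For one shill,
\begin{equation}
mL_{n,1}(M;r)=\sum_{k=1}^mA_k(r),
\qquad
A_k(v):=k\int_0^v\frac{q_k}{w}\dd F.
\label{eq:A}
\end{equation}

\begin{lemma}[Rank constraints]\label{lem:rank}
Let $1\le k\le m$. Every $M\in\MBW$ satisfies $A_k(1)\le\bar p$. Every $M\in\MB$ satisfies
\begin{equation}
y_k(v)+A_k(v)\le p(v),\qquad y_k(v)\le B\Pr(N_v\ge k),\qquad v\in(0,1).
\label{eq:constraints}
\end{equation}
The first inequality binds at $v$ if, almost surely on $\{N_v<k\}$, type $v$ pays the same amount as her $k$th highest rival.
\end{lemma}

\begin{proof}
Let bidder $i$ report $v$. The value of her $k$th highest rival has density $k\binom mk w^{k-1}F^{m-k}f$. If this value is $t<v$, that rival has exactly $k$ reports above her, and the $m-k$ reports below her are independent draws from $F$ conditioned on $[0,t]$. Because fees are sunk, she expects to pay $\ell_k(t)$. Thus $A_k(v)$ is that rival's expected payment on the event $\{N_v<k\}$.

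Bidder $i$'s expected payment on the same event is $p(v)-y_k(v)$. Ordering gives the first inequality in \eqref{eq:constraints} and its equality case. The cap gives the second. Under winner-ordering, compare the two payments on $\{N_v=0\}$ and use the cap elsewhere. This yields $A_k(v)\le p(v)+B(1-G(v))$. Now let $v\uparrow1$.
\end{proof}

For a rank-local format, the first inequality with $k=1$ is the constraint in Odahara's linear program. Sunk formats have a separate schedule and a separate constraint for each rank.

\section{The capped exposure frontier}

The extremal format uses thresholds
\[
0=t_{m+1}<t_m<\dots<t_1<t_0=1.
\]
Call $[t_{k+1},t_k)$ \emph{phase $k$}, and write $\kappa(t)=k$ on that interval. For $0\le j\le m$, let
\begin{equation}
D_j(v)=B\binom mj-\int_0^v\binom{\kappa(t)}{j}\frac{\dd p(t)}{w(t)^j}.
\label{eq:D}
\end{equation}
The thresholds are defined successively, for $k=m,m-1,\dots,1$, by $D_k(t_k)=0$, that is,
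\begin{equation}
\sum_{j=k}^m\binom jk\int_{t_{j+1}}^{t_j}\frac{\dd p}{w^k}=B\binom mk.
\label{eq:thresholds}
\end{equation}
Let $S_k(v)$ equal one for $v\le t_{k+1}$, equal $D_k(v)/D_k(t_{k+1})$ on $[t_{k+1},t_k]$, and equal zero for $v>t_k$. Given reports $z_1,\dots,z_n$ with order statistics $z_{(1)}\ge\dots\ge z_{(n)}$, the \emph{cascade auction} $M^*$ charges
\begin{equation}
b_i^*(z)=B\Bigl[1-\prod_{k=0}^mS_k\bigl(\min\{z_i,z_{(k+1)}\}\bigr)\Bigr].
\label{eq:cascade}
\end{equation}

To read this formula, give each bidder a balance $B$ and run a clock upward through the sealed reports. A bidder is active until the clock reaches her report. In phase $k$, active balances are drawn down if exactly $k+1$ bidders remain. If more remain, their balances are already empty. If fewer remain, nothing is charged. Stars will denote the quantities associated with $M^*$.

\begin{lemma}[Feasibility and binding constraints]\label{lem:cascade}
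The thresholds exist and are unique, and $M^*\in\MB$. For $1\le k\le m$, the first constraint in \eqref{eq:constraints} binds for $v\le t_k$ and the second binds for $v\ge t_k$. Moreover,
\begin{equation}
mX_1^*(v)=\int_0^v\frac{\kappa}{w}\dd p.
\label{eq:Xstar}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_k$ be the $k$th highest rival value, with $Z_0=1$. If $z_i=v$, then $\min\{v,z_{(k+1)}\}=\min\{v,Z_k\}$. Bidder $i$'s unspent balance is therefore
\[
R_v=B\prod_{k=0}^mS_k(\min\{v,Z_k\}).
\]
It depends only on the rival values truncated at $v$. Let $\E^{(j)}$ denote expectation when $j$ specified rivals are placed at $1$ and the others are drawn from $F$. By symmetry, any bounded symmetric function $H$ of the truncated values satisfies
\begin{equation}
\binom mj\E^{(j)}[H]=w(v)^{-j}\,\E\Bigl[H\binom{N_v}{j}\Bigr].
\label{eq:tilt}
\end{equation}
Put $\mu_j(v)=\binom mj\E^{(j)}[R_v]$. We construct the phases in turn and show that
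\begin{equation}
\mu_j(v)=D_j(v)\qquad\text{for }0\le j\le m.
\label{eq:moments}
\end{equation}
This holds at $v=0$. Suppose $t_m,\dots,t_{k+1}$ have been constructed and Equation~\eqref{eq:moments} holds on $[0,t_{k+1}]$. On that interval $S_0,\dots,S_k$ equal one, so $R_v$ is already defined there.

First, $D_k(t_{k+1})>0$. For $k=m$ it equals $B$. For $k<m$, under $\E^{(k)}$ all the unfixed rivals lie below $t_m$ with positive probability, and then $R_{t_{k+1}}>0$. If $k\ge1$, continue Equation~\eqref{eq:D} with $\kappa=k$. The function $D_k$ then decreases continuously and strictly to $-\infty$, because $p'/f\to m$ at the top and $\int^1w^{-k}\dd F=\infty$. It has a unique zero $t_k\in(t_{k+1},1)$. If $k=0$, then $D_0=B-p>0$ on $[0,1)$.

During phase $k$ only the factor with index $k$ varies, and it varies only while $N_v\ge k$. If $N_v>k$, the factor with index $k+1$ is zero. Thus $R_v$ is Lipschitz on this phase, uniformly in the rival values, and for almost every $v$,
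\[
\frac{\dd R_v}{\dd v}=-h(v)R_v\mathbf 1\{N_v=k\},
\qquad
h=-\frac{D_k'}{D_k}=\frac{p'}{w^kD_k}.
\]
Also $R_v\mathbf 1\{N_v=k\}=R_v\binom{N_v}{k}$. Fubini's theorem and two applications of Equation~\eqref{eq:tilt} give, almost everywhere,
\[
\mu_j'=-h\,w^{-j}\binom kj\E\bigl[R_v\mathbf 1\{N_v=k\}\bigr]
=-h\binom kj w^{k-j}\mu_k.
\]
For $j=k$, the functions $\mu_k$ and $D_k$ solve the same linear equation from the same initial value, so they coincide. For general $j$ it follows that $\mu_j'=-\binom kj w^{-j}p'=D_j'$. Continuity extends Equation~\eqref{eq:moments} to $t_k$ when $k\ge1$, which completes the induction.

The case $j=0$ reads $\E[R_v]=B-p(v)$, which is Equation~\eqref{eq:re}. The case $j=1$ gives Equation~\eqref{eq:Xstar}. The format is sunk because $R_v$ depends only on truncated values. It is ordered and capped because every $S_k$ is nonincreasing with values in $[0,1]$.

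If $v\ge t_k$ and $N_v\ge k$, the factor with index $k$ vanishes and type $v$ pays $B$. If $v\le t_k$ and $N_v<k$, her $k$th highest rival almost surely holds the report $z_{(k+1)}$. In Equation~\eqref{eq:cascade}, the factors with index at least $k$ then agree for the two bidders, and the remaining factors equal one. The two bidders pay the same amount, so Lemma~\ref{lem:rank} gives equality.
\end{proof}

\begin{theorem}[Capped frontier]\label{thm:frontier}
For every $n\ge2$, $B\ge\bar p$, and $r\in(0,1)$,
\[
\max_{M\in\MB}L_{n,1}(M;r)=\frac1m\int_0^r\kappa(t)\frac{F(r)-F(t)}{1-F(t)}\dd p(t),
\qquad
\max_{M\in\MB}\TLE_{n,1}(M)=\frac1m\sum_{k=1}^mp(t_k).
\]
The cascade auction attains all these maxima. Every maximizer of $\TLE_{n,1}$ in $\MB$ has $\ell_k=\ell_k^*$ almost everywhere for $1\le k\le m$. For $n\ge3$, no such maximizer is rank local.
\end{theorem}

\begin{proof}
Fix $M\in\MB$ and define
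\[
\Delta_k(v)=\int_0^v\frac{y_k^*-y_k}{w}\dd F,\qquad 1\le k\le m+1.
\]
These integrals are finite on $[0,1]$ because $y_k,y_k^*\le Bmw$. We have $\Delta_{m+1}=0$ and $A_k^*-A_k=k(\Delta_k-\Delta_{k+1})$. Equation~\eqref{eq:A} therefore gives
\begin{equation}
m\bigl[L_{n,1}(M^*;r)-L_{n,1}(M;r)\bigr]=\sum_{k=1}^m\Delta_k(r).
\label{eq:gap}
\end{equation}

We show by downward induction that $\Delta_k\ge0$. Suppose $\Delta_{k+1}\ge0$. On $(0,t_k]$ the first constraint in \eqref{eq:constraints} binds for $M^*$, so
\[
y_k^*-y_k+k\Delta_k\ge k\Delta_{k+1}\ge0.
\]
Hence, almost everywhere on that interval,
\[
(w^{-k}\Delta_k)'=w^{-k-1}f\,(y_k^*-y_k+k\Delta_k)\ge0.
\]
Thus $w^{-k}\Delta_k$ is nondecreasing on $[0,t_k]$ and starts at zero. On $[t_k,1)$ the second constraint binds for $M^*$, so $y_k^*\ge y_k$ and $\Delta_k$ is nondecreasing. This proves $\Delta_k\ge0$, and Equation~\eqref{eq:gap} proves optimality. Integrating Equation~\eqref{eq:Xstar} against $\dd F$ gives the first value. As $r\uparrow1$ it tends to $m^{-1}\int_0^1\kappa\dd p$, which is the second value because $\kappa(t)=\sum_{k=1}^m\mathbf 1\{t<t_k\}$.

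If $M$ maximizes exposure, then $\Delta_k(1)=0$ for every $k$. The two monotonicity statements force $\Delta_k$ to vanish first on $[t_k,1]$ and then on $[0,t_k]$. Hence $y_k=y_k^*$, and so $\ell_k=\ell_k^*$, almost everywhere. Finally, let $n\ge3$ and $v\in(t_2,t_1)$. Then $\ell_k^*(v)=B$ for $k\ge2$, while $\E[R_vN_v]=w(v)D_1(v)>0$ implies $\ell_1^*(v)<B$. A rank-local format has $\ell_1=\ell_2$.
\end{proof}

With two bidders, the loser in the cascade auction pays her war-of-attrition bid truncated at $B$. With three bidders, uniform values, and $B=2$, Equation~\eqref{eq:thresholds} gives $t_2\approx0.75$ and $t_1\approx0.95$. Exposure is about $0.43$, which already exceeds the uncapped rank-local frontier $2\log2-1\approx0.39$. For fixed $n$ and $B\to\infty$, every threshold tends to one and the rule converges to the lowest-price all-pay auction.

\section{Large caps and the number of shills}

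In this section $F$ is fixed, and we use the variable $x=mw(v)\in(0,m)$, so that $m\dd F=-\dd x$. Let $X_{s,J}$ be the sum of the terms with $k\ge s+J$ in Equation~\eqref{eq:X}. The cap and a union bound give
\begin{equation}
X_{s,J}\le B\Pr\bigl(\Bin(m-s,w)\ge J\bigr)\le\frac{Bx^J}{J!}.
\label{eq:union}
\end{equation}

\begin{lemma}[Low types]\label{lem:low}
For $B\ge e$, $1\le s\le m$, and $M\in\MBW$,
\[
X_s\le C_s\,e^{-x}\Bigl(1+\frac{\log B}{x}\Bigr)^s,
\qquad C_s=1+(s+e^2)^s.
\]
\end{lemma}

\begin{proof}
Take $J=\lceil e^2x+\log B\rceil$. By \eqref{eq:union}, $X_{s,J}\le B(ex/J)^J\le Be^{-J}\le e^{-x}$. Each remaining index satisfies $k\le s+J-1\le(s+e^2)(x+\log B)$, and the coefficient of $q_k$ in Equation~\eqref{eq:X} is at most $(k/x)^s$. Finally, $\sum_kq_k=p\le e^{-x}$ by \eqref{eq:elementary}.
\end{proof}

\begin{theorem}[One shill]\label{thm:one}
Fix $F$, and let $\mathcal C$ be either $\MB$ or $\MBW$. As $B\to\infty$, uniformly in $n\ge2$,
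\[
(n-1)\sup_{M\in\mathcal C}\TLE_{n,1}(M)
=(1+o(1))\,\bar p\,\min\Bigl\{n-1,\frac{\log B}{\log\log B}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Write $\lambda=\log B/\log\log B$ and fix $\delta\in(0,1)$. We take $B$ large in terms of $\delta$ alone.

For the lower bound, consider the cascade auction and an index $1\le k\le\min\{m,(1-\delta)\lambda\}$. Both constraints bind at $t_k$, so $B\Pr(N_{t_k}\ge k)\le p(t_k)\le1$. If $mw(t_k)\ge\delta$, then
\[
\Pr(N_{t_k}\ge k)\ge\Pr\bigl(\Bin(m,\delta/m)=k\bigr)
\ge(1-\delta)\Bigl(\frac\delta k\Bigr)^k\ge(1-\delta)B^{-(1-\delta)}>\frac1B,
\]
where we used $\binom mk\ge(m/k)^k$ and $k/\delta\le\log B$. This is a contradiction. Hence $mw(t_k)<\delta$, and $p(t_k)\ge\bar p-\delta$ by \eqref{eq:elementary}. Theorem~\ref{thm:frontier} gives
\[
m\TLE_{n,1}(M^*)\ge(\bar p-\delta)\min\{m,\lfloor(1-\delta)\lambda\rfloor\}.
\]

For the upper bound, let $M\in\MBW$ and $K=\lfloor(1+\delta)\lambda\rfloor$. Lemma~\ref{lem:rank} bounds each term with $k\le K$ in Equation~\eqref{eq:A}, so
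\[
m\TLE_{n,1}(M)\le\bar p\min\{m,K\}+\int_0^mX_{1,K}\dd x.
\]
Split the integral at $x_0=\log\log B\ge1$. By \eqref{eq:union}, the part below $x_0$ is at most
\[
\frac{Bx_0^{K+1}}{(K+1)!}\le B\Bigl(\frac{ex_0}{K+1}\Bigr)^{K+1}=B^{-\delta+o(1)}.
\]
By Lemma~\ref{lem:low}, the part above $x_0$ is at most $C_1(1+\log B)e^{-x_0}\le2C_1$. The integral is thus bounded by an absolute constant, and it is zero if $m\le K$. Since $\bar p\ge\E[V]>0$ and $\delta$ is arbitrary, the two bounds match uniformly in $n$.
\end{proof}

\begin{theorem}[Several shills]\label{thm:several}
Fix $F$ and $s\ge2$, and let $\mathcal C$ be either $\MB$ or $\MBW$. As $B\to\infty$, uniformly in $n>s$,
\[
\sup_{M\in\mathcal C}\TLE_{n,s}(M)
=(1+o(1))\Biggl(\frac{\bar p}{\binom{n-1}{s}}\Biggr)^{1/s}B^{1-1/s}.
\]
\end{theorem}

\begin{proof}
Define $\alpha\in(0,1]$ by $B\binom ms\alpha^s=\bar p$. The claimed leading term is $B\alpha$. Since $(m/s)^s\le\binom ms\le m^s$,
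\begin{equation}
(\E[V]/B)^{1/s}\le m\alpha\le sB^{-1/s}.
\label{eq:alpha}
\end{equation}

For the lower bound, let $\delta=sB^{-1/s}/\E[V]$, which is below one for large $B$. Choose $a$ with $w(a)=(1-\delta)\alpha$ and put $\gamma=\Pr(N_a\ge s)<1$. A union bound, \eqref{eq:elementary}, and \eqref{eq:alpha} give
\begin{equation}
B\gamma\le B\binom ms w(a)^s\le(1-\delta)\bar p\le\bar p-m\alpha\le p(a).
\label{eq:trigger}
\end{equation}
As in Appendix~A.1 of \citet{Odahara2026}, let a report $v\le a$ pay $p(v)/G(v)$ when it is strictly highest and nothing otherwise. Let a report $v>a$ pay
\[
\begin{cases}
B&\text{if at least $s$ rivals report above $a$},\\[2pt]
\dfrac{p(v)-B\gamma}{1-\gamma}&\text{otherwise}.
\end{cases}
\]
Equation~\eqref{eq:re} holds by construction. Payments lie in $[0,B]$ by \eqref{eq:trigger} and $B\ge1$. If no report exceeds $a$, only the winner pays. Otherwise the reports at or below $a$ pay nothing, and those above $a$ either all pay $B$ or all follow the same increasing schedule. The format is therefore ordered. Moving a higher report within $(v,1)$ leaves a report $v\le a$ losing, and leaves the count of rivals above $a$ unchanged for $v>a$. The format is therefore sunk. Against $s$ shills at $r>a$, every type in $(a,r)$ pays $B$. Its exposure is $Bw(a)=(1-\delta)B\alpha$.

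For the upper bound, let $M\in\MBW$ and write $X_s=g+X_{s,1}$, where $g=F^{m-s}\ell_s\in[0,B]$. Regard $g$ as a function of $w\in(0,1)$. The inequality $A_s(1)\le\bar p$ of Lemma~\ref{lem:rank} reads
\[
\int_0^1g\,w^{s-1}\dd w\le\frac{B\alpha^s}{s}=\int_0^\alpha Bw^{s-1}\dd w.
\]
The product $(g-B\mathbf 1\{w<\alpha\})(w^{s-1}-\alpha^{s-1})$ is nonnegative. Integrating it and using the last display gives $\int_0^1g\dd w\le B\alpha$.

It remains to bound $X_{s,1}$. Use \eqref{eq:union} below $x_0=B^{-1/(s+1)}$ and Lemma~\ref{lem:low} above it. Because $s\ge2$,
\[
m\int_0^1X_{s,1}\dd F
\le\frac{Bx_0^2}{2}+2^sC_s\bigl(1+(\log B)^sx_0^{1-s}\bigr)
=O\bigl(B^{(s-1)/(s+1)}(\log B)^s\bigr),
\]
with a constant depending only on $s$. By \eqref{eq:alpha}, $mB\alpha\ge\E[V]^{1/s}B^{(s-1)/s}$. Hence $\int_0^1X_{s,1}\dd F=o(B\alpha)$ uniformly in $n$.
\end{proof}

The two theorems differ for a simple reason. A single shill faces honest rivals, so its own expected bill is fixed by revenue equivalence, and ordering ties the losers' fees to that bill. Two shills face each other, and revenue equivalence no longer fixes either bill. Together they can trigger a fee of $B$ for roughly the top $B^{-1/2}$ fraction of types, for fixed $n$. In honest play such a type meets the trigger with probability of order $1/B$.

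\section{Implications}

The constant bound \eqref{eq:benchmark} depends on rank locality. Sunk fees and payment ordering still give substantial protection against one shill, since squaring a large cap at most roughly doubles the worst-case total. Against two shills, quadrupling a large cap doubles it, and with no cap the frontier is infinite already for $n=3$. An audit of history-dependent fees should therefore fix more than one rival report.

The effect of competition also changes. The rank-local frontier falls with $n$. For fixed $n$, the one-shill frontier of $\MB$ tends to $\bar p$ as the cap grows, and $\bar p$ rises strictly with $n$. For a fixed large cap, that frontier tends to zero as $n\to\infty$ by Theorem~\ref{thm:one}. Under a sufficiently large cap, the most exposed contest thus has a finite number of bidders greater than two.

All incentive constraints here are for sealed reports, so bidders cannot revise after observing exits. The exact formula covers ordered formats and one shill. For several shills, and for winner-ordered formats with $n\ge3$, we have determined only the leading term as $B\to\infty$. Appendix~\ref{app:sunk} shows that the cap has no effect on the one-shill frontier of ordered formats when fees need not be sunk. Appendix~\ref{app:anticipation} extends the exact frontier to bidders who anticipate a shill.

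\clearpage
\appendix
\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}
\section{Additional results}

\subsection{Why sunk fees matter}\label{app:sunk}

Consider ordered formats capped at $B\ge\bar p$ that need not be sunk. With one shill at $r$, a lower bidder almost surely pays no more than the shill, whose expected payment is $p(r)$. This is the argument of Theorem~2.1 in \citet{Odahara2026}, and it gives $\TLE_{n,1}\le\bar p$.

The bound is approached for every such cap. Choose $0<c<a<1$ with $1-G(a)\le p(c)$. When the winning report exceeds $a$, charge $p(a)$ to each loser who reports at least $c$. Charge losers nothing in all other cases. A winner who reports $v>0$ pays
\[
W(v)=\frac{p(v)-\mathbf 1\{v\ge c\}\,p(a)\bigl(1-G(\max\{v,a\})\bigr)}{G(v)},
\]
and $W(0)=0$. Equation~\eqref{eq:re} holds. The choice of $a$ gives $W\ge0$, and $W(v)\ge p(a)$ for $v>a$, so the format is ordered. Also $W(v)\le p(v)/G(v)\le\bar p$, since $p(v)/G(v)$ is the mean of $G$ conditioned on $[0,v]$. Exposure equals $p(a)w(c)$, which approaches $\bar p$ as $a\uparrow1$ and then $c\downarrow0$.

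\subsection{The frontier under anticipated intervention}\label{app:anticipation}

Suppose each bidder believes that, with probability $\varepsilon\in(0,1)$, one of her $m$ rivals is a shill who outbids all genuine reports. This extends the two-bidder common shock of \citet{Odahara2026}, who uses it to compare four standard formats. Put $\theta=\varepsilon/((1-\varepsilon)mw)$, an increasing function. In a sunk format, type $v$ obtains from report $u$ the payoff
\[
(1-\varepsilon)\Bigl[G(u)v-\sum_{k=0}^m(1+k\theta(u))q_k(u)\Bigr].
\]
Equation~\eqref{eq:re} is therefore replaced by $\sum_k(1+k\theta)q_k=p$. Let $\mathcal M_{B,\varepsilon}$ be the class of sunk, ordered rules capped at $B$ that satisfy this condition. Define thresholds, $\kappa$, and a cascade auction as before, with $\dd p/(1+\kappa\theta)$ in place of $\dd p$ in Equation~\eqref{eq:D}. If $D_1$ has no zero below one, set $t_1=1$ and $S_0\equiv1$.

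\begin{proposition}[Anticipated shill]
For $n\ge2$, $B\ge\bar p$, and $\varepsilon\in(0,1)$, this cascade auction maximizes $L_{n,1}(M;r)$ over $\mathcal M_{B,\varepsilon}$ for every $r\in(0,1)$, and
\[
\max_{M\in\mathcal M_{B,\varepsilon}}\TLE_{n,1}(M)=\frac1m\int_0^1\frac{\kappa}{1+\kappa\theta}\dd p.
\]
\end{proposition}

\begin{proof}
For $k\ge2$, the function $w^{-k}/(1+k\theta)$ has order $w^{1-k}$ near the top, so its integral against $\dd p$ still diverges. Also $D_0\ge B-p>0$ on $[0,1)$. The induction in Lemma~\ref{lem:cascade} therefore goes through with $p'/(1+k\theta)$ in place of $p'$ in phase $k$, and Equation~\eqref{eq:moments} holds. Since $\theta w$ is constant,
\[
\sum_k(1+k\theta)q_k^*=(B-D_0)+\theta w\,(Bm-D_1)
=\int_0^v\frac{1+\kappa\theta}{1+\kappa\theta}\dd p=p(v).
\]
The rule is thus feasible. Integrating $mX_1^*=Bm-D_1$ against $\dd F$ gives the stated value.

Let $M\in\mathcal M_{B,\varepsilon}$. The comparison in Lemma~\ref{lem:rank} gives $\sum_{j<k}q_j(v)\ge A_k(v)$. Repeat that comparison with the shill present. For $k\ge2$, the $k$th highest rival is then the $(k-1)$th highest of $m-1$ draws, with density $(k-1)\binom{m-1}{k-1}w^{k-2}F^{m-k}f$. Hence
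\[
\sum_{j<k}\frac{jq_j(v)}{mw(v)}\ge\int_0^v\frac{k(k-1)q_k}{mw^2}\dd F,
\]
and both sides vanish for $k=1$. Add $\varepsilon/(1-\varepsilon)$ times this inequality to the preceding one. With $\tilde y_k=\sum_{j\ge k}(1+j\theta)q_j$, the result is
\[
\tilde y_k(v)+\int_0^v\rho_k\frac{\tilde y_k-\tilde y_{k+1}}{w}\dd F\le p(v),
\qquad
\rho_k=\frac{k(1+(k-1)\theta)}{1+k\theta}.
\]
The last paragraph of the proof of Lemma~\ref{lem:cascade} applies at each profile of distinct reports. So this constraint binds for the cascade auction on $(0,t_k)$, and $\tilde y_k^*\ge\tilde y_k$ on $[t_k,1)$.

Redefine $\Delta_k(v)=\int_0^v\rho_k(\tilde y_k^*-\tilde y_k)w^{-1}\dd F$. Integration by parts shows that $\int_0^v\phi\dd\Delta_k\ge0$ whenever $\Delta_k\ge0$ and $\phi$ is nonnegative and nonincreasing. The ratio
\[
\frac{\rho_k}{\rho_{k+1}}=\frac{k}{k+1}\Bigl[1-\Bigl(\frac{\theta}{1+k\theta}\Bigr)^2\Bigr]
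\]
is such a function. If $\Delta_{k+1}\ge0$, then on $(0,t_k)$,
\[
\tilde y_k^*-\tilde y_k+\Delta_k\ge\int_0^v\frac{\rho_k}{\rho_{k+1}}\dd\Delta_{k+1}\ge0.
\]
The integrating factor $\exp\int_0^v\rho_kw^{-1}\dd F$ gives $\Delta_k\ge0$ there, and $\Delta_k$ is nondecreasing afterward. Downward induction from $\Delta_{m+1}=0$ gives $\Delta_k\ge0$ for every $k$. Finally, summation by parts yields
\[
\sum_{k=1}^mkq_k=\sum_{k=1}^m\frac{\tilde y_k}{(1+k\theta)(1+(k-1)\theta)},
\]
and therefore
\[
m\bigl[L_{n,1}(M^*;r)-L_{n,1}(M;r)\bigr]
=\sum_{k=1}^m\int_0^r\frac{\dd\Delta_k}{k(1+(k-1)\theta)^2}\ge0,
\]
because these weights are also nonnegative and nonincreasing.
\end{proof}

When $n=2$ and the cap is large enough that $t_1=1$, this rule is the silent war of attrition in Proposition~A.1 of \citet{Odahara2026}. That format is then the most exposed in all of $\mathcal M_{B,\varepsilon}$.

\end{document}
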